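# Sharp Hölder Thresholds for the Diffusion Limits of Metropolis and Heat-Bath Annealing with Continuous Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter showed that Metropolis and heat-bath annealing chains with small single-coordinate Gaussian steps converge weakly to Langevin diffusions when the energy has a bounded Lipschitz gradient and the temperature schedule is positive and continuous. We determine how much Hölder regularity of the energy is needed for this class of schedules, in fixed dimension and on a bounded time interval. The answer depends on the method. The Metropolis chain converges for uniform Hölder exponents α ≥ 1/2, and the heat-bath chain for α > 1/3. Below the respective thresholds, for a generic energy and schedule, every Langevin diffusion with that schedule and a bounded Lipschitz force is a subsequential limit of the chain. In particular, the heat-bath chain can converge while the Metropolis chain with the same data is not even tight.

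**Key Words.** Annealing algorithms, diffusion approximation, rough energies, distributional drift, ratchet effect.

## 1. Introduction

The Metropolis and heat-bath (or Barker) methods are usually regarded as interchangeable up to a factor of two. Their acceptance probabilities differ by at most this factor, and their asymptotic variances are correspondingly comparable (Ref. 1). Gelfand and Mitter (Ref. 2) gave a dynamical form of this principle: as the step size tends to zero, the two chains converge to Langevin diffusions whose coefficients differ only by the unit of time. Their theorem allows any positive continuous temperature schedule, but requires the energy to have a bounded Lipschitz gradient.

Neither algorithm evaluates a gradient, so one may ask how much smoothness is really needed. Later fixed-dimensional work on acceptance rules, such as Refs. 3 and 4, keeps the energy smooth. Rough energies have been studied at fixed temperature, mainly in connection with tuning the proposal (Refs. 5–7). In particular, Vogrinc and Kendall (Ref. 6) show that roughness destroys the usual high-dimensional scaling laws.

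The closest results concern the limiting equation. Diffusions whose time-dependent drift is the derivative of an α-Hölder function are well posed for α > 1/2 (Ref. 8). Delarue and Diel (Ref. 9) in one dimension, and Cannizzaro and Chouk (Ref. 10) in general, reach α > 1/3, provided that an additional second-order object, the enhancement, is supplied with the drift. Without it, the natural notion of weak solution can be nonunique (Ref. 11). These results do not treat accept/reject chains.

In this paper, we show that the critical Hölder exponent for the theorem of Ref. 2 is 1/2 for the Metropolis method and 1/3 for the heat-bath method. Our convergence theorem assumes no enhancement, no stationarity, and no regularity of the schedule beyond continuity. Below the critical exponents, we show that a single energy and schedule can produce every bounded Lipschitz force in the limit, depending on how the step size tends to zero. The mechanism is the temperature ratchet of Reimann, Bartussek, Häussler, and Hänggi (Ref. 12), placed at the scale of one step. The thresholds differ because the ratchet current is quadratic in the height of the ratchet for one method and cubic for the other.

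Section 2 states and discusses the results. Section 3 proves convergence, and Section 4 constructs the counterexamples.

## 2. Main Results and Discussion

We first describe the chains. Let $U:\mathbb R^d\to\mathbb R$ be the energy, let $T(\cdot)$ be a positive continuous schedule on $[0,1]$, and put $\theta(t)=1/k_BT(t)$. Other bounded time intervals reduce to $[0,1]$ by scaling. The acceptance function is

$$g(u)=\min(1,e^{-u})\quad\text{(Metropolis)},\qquad g(u)=1/(1+e^{u})\quad\text{(heat-bath)}.$$

Let $\xi$ be a standard normal variable $Z$ times an independent, uniformly chosen coordinate vector. At step $k$, with a fresh copy of $\xi$, the chain $\{X_k^\epsilon\}$ moves from $x$ to $x+\sqrt\epsilon\,\xi$ with probability

$$g\big(\theta(k\epsilon)[U(x+\sqrt\epsilon\,\xi)-U(x)]\big),$$

and otherwise stays at $x$. The initial state $X_0$ has an arbitrary fixed law. Set $x^\epsilon(t)=X^\epsilon_{\lfloor t/\epsilon\rfloor}$. Weak convergence refers to the Skorohod space $D^d[0,1]$.

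Put $\kappa=g(0)/d$. For a bounded Lipschitz force $F:\mathbb R^d\to\mathbb R^d$, let $\Lambda(F,\theta)$ be the law of the solution of

$$dx(t)=\theta(t)F(x(t))\,dt+\sqrt\kappa\,dw(t),\qquad x(0)=X_0, \tag{1}$$

where $w(\cdot)$ is a standard Wiener process. The hypothesis of Ref. 2 is:

(A) $U$ is differentiable, with a bounded Lipschitz gradient $U_x$.

Under (A), Theorem 2.1 of Ref. 2 and its extension to annealing give $x^\epsilon(\cdot)\to\Lambda(-\kappa U_x/2,\theta)$ weakly. The factor $1/d$ in $\kappa$ comes from the choice of a coordinate. It appears in the transition density of Ref. 2 but is not carried into the limit there.

For $0<\alpha\le1$, we consider the weaker condition:

(A$_\alpha$) $\ [U]_\alpha:=\sup_{0<|x-y|\le1}|U(x)-U(y)|/|x-y|^\alpha<\infty$.

Under (A$_\alpha$), the convolutions $U_j$ of $U$ with a smooth compactly supported mollifier at scale $1/j$ satisfy (A). By the *Langevin diffusion for $U$* we mean the weak limit of $\Lambda(-\kappa U_{j,x}/2,\theta)$ as $j\to\infty$.

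**Theorem 2.1.** Let $\theta$ be positive and continuous. Assume:

(a) for the Metropolis method, (A$_{1/2}$);

(b) for the heat-bath method, (A$_\alpha$) for some $\alpha>1/3$.

Then the Langevin diffusion for $U$ exists, and $x^\epsilon(\cdot)$ converges weakly to it as $\epsilon\to0$.

To state the converse, put $p=2$ for the Metropolis method and $p=3$ for the heat-bath method. Let $\mathcal E_p$ be the Fréchet space of bounded functions satisfying (A$_\alpha$) for every $\alpha<1/p$, with the norms $\sup|\cdot|+[\cdot]_\alpha$. Let $\mathcal T$ be the set of positive continuous functions on $[0,1]$, with the uniform topology.

**Theorem 2.2.** Fix either method, and let $U_*$ satisfy (A). There is a dense $G_\delta$ set of pairs $(\tilde U,\theta)\in\mathcal E_p\times\mathcal T$ for which the chain with energy $U_*+\tilde U$ has the following property. For every bounded Lipschitz $F$, there is a sequence $\epsilon_j\to0$ such that

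$$x^{\epsilon_j}(\cdot)\to\Lambda(F,\theta)\quad\text{weakly}.$$

In particular, $x^\epsilon(\cdot)$ is not tight as $\epsilon\to0$.

Theorem 2.2 with $p=2$ and Theorem 2.1(b) together separate the two methods.

**Corollary 2.1.** In every dimension there are an energy satisfying (A$_\alpha$) for all $\alpha<1/2$ and a positive continuous schedule such that:

(a) the Metropolis chain has every law $\Lambda(F,\theta)$, with $F$ bounded and Lipschitz, as a subsequential limit;

(b) the heat-bath chain converges to the Langevin diffusion for that energy.

The data in Theorem 2.2 may be taken uniformly as close as we please to $U_*$ and to any prescribed cooling schedule. The choice $F=+\kappa U_{*,x}/2$ then gives step sizes along which the algorithm converges to the Langevin algorithm for *maximizing* $U_*$.

The exponents can be understood as follows. Add to the energy an asymmetric ripple of height $a$ and wavelength of order $h=\sqrt\epsilon$, and let the temperature alternate slightly from step to step. The chain acquires a velocity of order $a^p/h$, which becomes significant at $a=h^{1/p}$. For the heat-bath method, the term of order $a^2$ is a translation-invariant quadratic form in the ripple. Such a form cannot distinguish the ripple from its mirror image, so it produces no current. The Metropolis function has a corner at zero, and its second-order term is not a quadratic form.

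Two limitations should be noted. We do not decide the endpoint $\alpha=1/3$ for the heat-bath method. Also, sharpness refers to the class of all continuous schedules, as in Ref. 2. Theorem 2.1 covers monotone schedules, but our counterexamples oscillate.

## 3. Proof of Theorem 2.1

We expand the transition operators to second order in the energy. The remainder is controlled by bisection in time, an idea taken from the extension theorem of Lyons (Ref. 13). The corner of the Metropolis function is handled by an entropy production estimate in the spirit of Ref. 14. For tightness, we use the following criterion of Aldous.

**Theorem 3.1.** See Ref. 15. Let $x_n(\cdot)$ be processes in $D^d[0,1]$ whose initial values are tight and whose largest jumps tend to zero in probability. Suppose that $x_n((\tau_n+\delta_n)\wedge1)-x_n(\tau_n)\to0$ in probability, for all stopping times $\tau_n$ with finitely many values and all constants $\delta_n\downarrow0$. Then the sequence is tight, and its limits are continuous.

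Put $h=\sqrt\epsilon$, $N=\lfloor1/\epsilon\rfloor$, $\theta_k=\theta(k\epsilon)$, $W(y)=U(hy)$, and $\delta_zf(y)=f(y+z)-f(y)$. The chain $Y_k=X_k^\epsilon/h$ has transition operators

$$K_kf=f+E\{g(\theta_k\delta_\xi W)\,\delta_\xi f\}.$$

For an integer interval $I=[s,t)\subset[0,N)$, write $K_I=K_s\cdots K_{t-1}$, and similarly for other products. Define

$$Pf=f+g(0)E\{\delta_\xi f\},\qquad Bf=E\{\delta_\xi W\,\delta_\xi f\},$$

$$\|f\|_0=\sup|f|,\qquad \|f\|_1=\sup_{y,z}|\delta_zf(y)|/(1+|z|).$$

Let $a_n=(\epsilon n)^{\alpha/2}$. Subdividing a segment into pieces of length at most $\sqrt n$ gives

$$|\delta_zW|\le[U]_\alpha\,a_n(1+|z|/\sqrt n),\qquad1\le n\le N. \tag{2}$$

In Lemmas 3.2–3.4, $U$ may be complex-valued, and $[U]_\alpha\le\ell$. Constants $C,c$ depend only on $d,\alpha,\ell$ until Lemma 3.6. A number of steps appearing in a bound is read as 1 when it equals 0.

**Lemma 3.1.** For $0\le j\le3$, write $\delta_{z_1}\cdots\delta_{z_j}P^mf(y)=\int f(y+z)\,\nu(dz)$. Then

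$$\int(1+|z|/\sqrt m)^3\,|\nu|(dz)\le Cm^{-j/2}\prod_i(1+|z_i|)^4.$$

Moreover, $\|P^mf\|_1\le Cm^{-1/2}\|f\|_0$, and $\|Pf\|_i\le\|f\|_i$ for $i=0,1$.

**Proof.** Given the numbers $m_1,\dots,m_d$ of moves in each coordinate, the displacement under $P^m$ is centered Gaussian with covariance $\operatorname{diag}(m_i)$. Outside an event of probability at most $Ce^{-cm}$, all $m_i$ lie in $[\kappa m/2,m]$. For such $m_i$, express the differences of the Gaussian density as integrals of its derivatives of order $j$, which gives the first bound. The exceptional event contributes at most $Ce^{-cm}\prod_i(1+|z_i|)^3$.

The second bound follows from the case $j=1$, $|z_1|\le1$, by subdivision. The last holds because $P$ is an average of translations. □

Let $\|A\|_*=\sup\{\|Af\|_0:\|f\|_1\le1\}$, with $f$ ranging over bounded Borel functions. Part (b) of the next lemma contains the reflection cancellation.

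**Lemma 3.2.** For $0\le m\le N$ and $r\ge\lfloor m/2\rfloor$:

(a) $\|P^mBP^m\|_*\le Ca_mm^{-1/2}$;

(b) $\|P^rBP^mBP^r\|_*\le Ca_m^2m^{-1}r^{-1/2}$.

**Proof.** Put $\nabla_\xi=(\delta_\xi-\delta_{-\xi})/2$ and $\Delta_\xi=(\delta_\xi+\delta_{-\xi})/2=-\delta_\xi\delta_{-\xi}/2$. Regard $W$ as a multiplication operator. Direct expansion and the symmetry of $\xi$ give

$$B=E\{\nabla_\xi W\nabla_\xi-(\Delta_\xi+2)W\Delta_\xi\}. \tag{3}$$

We suppress factors polynomial in the Gaussian steps, since they are integrable. For $\|f\|_1\le1$, Lemma 3.1 gives

$$\|\nabla_\xi P^rf\|_0\le C,\qquad\|\nabla_\xi P^rf\|_1+\|\Delta_\xi P^rf\|_0\le Cr^{-1/2}. \tag{4}$$

To estimate $P^mBP^mf(y)$, replace $W$ by $W-W(y)$, which does not change $B$. By (2), (4), and Lemma 3.1, each term of (3) contributes at most $Ca_mm^{-1/2}$. This proves (a).

For (b), put $\Gamma(x,y)=-(W(x)-W(y))^2/2$. For a convolution operator $S$ with measure $\nu$, let

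$$S^\Gamma=WSW-\tfrac12W^2S-\tfrac12SW^2,\qquad\text{so that}\qquad S^\Gamma f(y)=\int\Gamma(y,y+z)f(y+z)\,\nu(dz).$$

Insert (3) twice in $BP^mB$, with independent steps $\xi,\eta$. The right side of (3) vanishes when $W$ is replaced by 1. We may therefore replace every $WSW$ in the expansion by $S^\Gamma$, and obtain

$$\begin{aligned}BP^mB=E\big\{&\nabla_\xi(\nabla_\xi P^m\nabla_\eta)^\Gamma\nabla_\eta-\nabla_\xi(\nabla_\xi P^m(\Delta_\eta+2))^\Gamma\Delta_\eta\\&+(\Delta_\xi+2)(\Delta_\xi P^m(\Delta_\eta+2))^\Gamma\Delta_\eta-(\Delta_\xi+2)(\Delta_\xi P^m\nabla_\eta)^\Gamma\nabla_\eta\big\}.\end{aligned}$$

If $S$ contains $j$ differences, counting $\Delta$ as two, then $\|S^\Gamma f\|_0\le Ca_m^2m^{-j/2}\|f\|_0$. After multiplication by $P^r$ on both sides, the first three terms are thus bounded by $Ca_m^2$ times

$$m^{-1}r^{-1/2},\qquad m^{-1/2}r^{-1},\qquad m^{-1}r^{-1/2},$$

respectively. These bounds suffice.

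In the last term, $S=\Delta_\xi P^m\nabla_\eta$ has an odd measure $\nu$. Put $\psi=\nabla_\eta P^rf$ and $\psi_z(y)=\Gamma(y-z,y)\psi(y)$. Since $\Gamma$ is symmetric,

$$2S^\Gamma\psi(y)=\int\big[\delta_z\psi_z(y)+\Gamma(y-z,y)(\psi(y)-\psi(y-z))\big]\,\nu(dz).$$

Apply $P^r$, using Lemma 3.1 for the first summand and (4) for the second. This gives

$$\|P^rS^\Gamma\psi\|_0\le Ca_m^2r^{-1/2}\int(1+|z|/\sqrt m)^2(1+|z|)\,|\nu|(dz)\le Ca_m^2r^{-1/2}m^{-1}.\qquad\square$$

Let $|A|_n$ be the least constant such that

$$n^{i/2}\|Af\|_i\le|A|_n\,n^{j/2}\|f\|_j,\qquad i,j\in\{0,1\}.$$

This norm is submultiplicative, and it changes by a bounded factor when $n$ does. For $0\le u,v\le n$ and $1\le m\le n$, we have

$$|P^uAP^v|_n\le C\|A\|_*\sqrt{\frac n{uv}},\qquad |P^uAP^v|_n\le C|A|_m\sqrt{\frac{mn}{(u+m)(v+m)}}. \tag{5}$$

Indeed, the second inequality follows from two consequences of Lemma 3.1:

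$$\min_jm^{j/2}\|P^vf\|_j\le C\sqrt{\frac m{v+m}}\min_jn^{j/2}\|f\|_j,\qquad\max_in^{i/2}\|P^uf\|_i\le C\sqrt{\frac n{u+m}}\max_im^{i/2}\|f\|_i.$$

The first inequality is the case $m=1$, because $|A|_1\le4\|A\|_*$.

Given numbers $|\beta_k|\le\ell$ and an interval $I=[s,t)$ of length $n$, define

$$L_I=\sum_{k\in I}\beta_kP^{k-s}BP^{t-k-1},\qquad Q_I=\sum_{s\le j<k<t}\beta_j\beta_kP^{j-s}BP^{k-j-1}BP^{t-k-1}.$$

**Lemma 3.3.** We have $|L_I|_n\le Ca_n$ and $|Q_I|_n\le Ca_n^2$.

**Proof.** Suppose that $u+v=n-1$, and put $r=u\wedge v$. Apply Lemma 3.2(a) with $\lfloor r/2\rfloor$ steps, and (5) with the remaining steps. Then

$$|P^uBP^v|_n\le Ca_rr^{-1/2}\sqrt{n/(uv)}\le Ca_r/r.$$

Since $\sum_{r\le n}a_r/r\le Ca_n$, the first assertion follows.

Now suppose that $u+m+v=n-2$, and let $i,j$ be the two smallest of $u,m,v$. We claim that

$$|P^uBP^mBP^v|_n\le Ca_ia_j/(ij). \tag{6}$$

If $m\le r=u\wedge v$, then Lemma 3.2(b), with $\lfloor r/2\rfloor$ outer steps, and (5) give the bound $Ca_m^2/(mr)$. This implies (6).

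If $m>r$, apply Lemma 3.2(a) to the two factors $B$ with $\lfloor(u\wedge m)/3\rfloor$ and $\lfloor(v\wedge m)/3\rfloor$ steps. Use Lemma 3.1 for the remaining middle steps and (5) for the remaining outer steps. The resulting bound is

$$C\,\frac{a_{u\wedge m}\,a_{v\wedge m}}{\sqrt{(u\wedge m)\,m\,(v\wedge m)}}\sqrt{\frac n{uv}}.$$

By symmetry, take $u\le v$. Then $u\wedge m=u$ and $mv\ge cn(v\wedge m)$, which again gives (6). Summing (6) proves the second assertion. □

**Lemma 3.4.** Let $\alpha>1/3$ and $G_k=P+\beta_kB+R_k$, where

$$R_kf(y)=E\{r_k(y,\xi)\delta_\xi f(y)\},\qquad|r_k(y,\xi)|\le\ell a_1^3(1+|\xi|)^3.$$

For small $\epsilon$ and every interval $I\subset[0,N)$ of length $n$,

$$\|G_If\|_i\le C\|f\|_i\quad(i=0,1),\qquad\|G_If-f\|_0\le C\sqrt n\,\|f\|_1. \tag{7}$$

**Proof.** Put $R_I=G_I-P^n-L_I-Q_I$. We prove by induction on $n$ that, for a suitable constant $M\ge1$,

$$|R_I|_n\le Ma_n^3\qquad\text{whenever }a_n\le1/M. \tag{8}$$

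Bisect $I$ as evenly as possible, and continue until only singletons remain. For a singleton $J=\{k\}$, put $D_J=R_k$. For an interval $J$ with halves $J',J''$, put

$$D_J=(L+Q+R)_{J'}(L+Q+R)_{J''}-L_{J'}L_{J''}.$$

The identity $G_J=G_{J'}G_{J''}$ gives $R_J=R_{J'}P^{|J''|}+P^{|J'|}R_{J''}+D_J$. Hence

$$R_I=\sum_JP^uD_JP^v,$$

where $J$ runs over the bisection tree, and $u,v$ count the steps of $I$ before and after $J$.

By induction, each proper subinterval of length $m$ has remainder at most $Ma_m^3\le a_m^2$. Lemma 3.3 therefore gives $|D_J|_m\le Ca_m^3$ for $m=|J|$, with $C$ independent of $M$. For singletons, this bound holds by hypothesis.

The intervals of generation $q$ are disjoint, and their lengths are within a factor 2 of $n2^{-q}$. Over one generation,

$$\sum_J\frac m{\sqrt{(u+m)(v+m)}}\le\int_0^n\frac{dx}{\sqrt{x(n-x)}}=\pi.$$

Thus (5) yields

$$|R_I|_n\le Ca_n^3\sum_{q\ge0}2^{q(1-3\alpha)/2}.$$

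The series converges because $\alpha>1/3$. This determines $M$ and proves (8).

When $a_n\le1/M$, we now have $|G_I-P^n|_n\le C$, which implies (7). Any interval is a union of boundedly many such intervals. Multiplying the first bound in (7) and telescoping the second completes the proof. □

Define $\hat K_k$ in the same way as $K_k$, with $g$ replaced by

$$\hat g(u)=g(0)(1-\tanh(u/2)).$$

For the heat-bath method, $\hat K_k=K_k$. For the Metropolis method, $\hat K_k$ is an auxiliary operator, which need not be positive.

**Lemma 3.5.** Let $\alpha>1/3$. Let $U,U'$ be real, and let $[U]_\alpha$, $[U']_\alpha$, and $\sup\theta$ be at most $\ell$. For small $\epsilon$, the operators $\hat K_I$ satisfy (7), and

$$\|\hat K_I^Uf-\hat K_I^{U'}f\|_0\le C[U-U']_\alpha\|f\|_0. \tag{9}$$

**Proof.** The function $u/2-\tanh(u/2)$ is $O(|u|^3)$, with derivative $O(u^2)$. So Lemma 3.4 applies with $\beta_k=-g(0)\theta_k/2$ and a larger $\ell$, which gives (7).

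For (9), we may assume that $0<\gamma:=[U-U']_\alpha<1$. The same bounds show that Lemma 3.4 applies to

$$G_k=\hat K_k^U+(\zeta/\gamma)(\hat K_k^{U'}-\hat K_k^U),$$

uniformly for complex $|\zeta|\le1$. Thus $G_If(y)$ is a polynomial in $\zeta$, bounded by $C\|f\|_0$ on the unit disk. The Schwarz lemma bounds the difference of its values at $\gamma$ and $0$ by $C\gamma\|f\|_0$. □

**Lemma 3.6.** Consider the Metropolis method. Assume (A$_{1/2}$), and fix a positive continuous $\theta$. Then $\|K_If-\hat K_If\|_0\to0$ as $\epsilon\to0$, uniformly over all intervals $I\subset[0,N)$ and all $f$ with $\|f\|_0\le1$ and $\|f\|_1\le h$.

**Proof.** Put $a=h^{1/2}$, so that $N\le a^{-4}$ and $|\delta_\xi W|\le Ca(1+|\xi|)$. Let $I=[s,t)$ and $f_k=\hat K_{[k,t)}f$. By Lemma 3.5, $\|f_k\|_1\le Ch$.

Replacing the first $m=\min(|I|,\lceil a^{-2/3}\rceil)$ factors of $K_I$ by $P$ changes $K_If$ by at most $Cma$. Lemma 3.1 then gives $\|K_If\|_1\le Ca^{1/3}$. Hence it suffices to bound the integral of $K_If-\hat K_If$ against a unit Gaussian density $\mu_s$, uniformly in its center $y_0$.

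Start the chain from $\mu_s$ at step $s$, and let $\mu_k$ be its density at step $k$. Each $\mu_k$ is positive and bounded with finite moments, so its entropy $H_k=-\int\mu_k\log\mu_k$ is finite. For a function $\phi(y,\xi)$, write $\phi^*(y,\xi)=\phi(y+\xi,-\xi)$. Define

$$j_k(y,\xi)=\mu_k(y)g(\theta_k\delta_\xi W(y)),\qquad\mathcal D_k=\int E\big(\sqrt{j_k}-\sqrt{j_k^*}\big)^2dy,\qquad\mathcal D=\sum_{k\in I}\mathcal D_k.$$

If $\phi^*=-\phi$, the Cauchy–Schwarz inequality gives

$$\Big|\int E\{j_k\phi\}\,dy\Big|=\frac12\Big|\int E\{(j_k-j_k^*)\phi\}\,dy\Big|\le\Big(\mathcal D_k\sup_yE\phi^2\Big)^{1/2}. \tag{10}$$

Now $g(u)-\hat g(u)=-g(u)\tanh(|u|/2)$. Telescope, and apply (10) with $\phi=\tanh(\theta_k|\delta_\xi W|/2)\,\delta_\xi f_{k+1}$, to get

$$\Big|\int\mu_s(K_I-\hat K_I)f\Big|=\Big|\sum_{k\in I}\int\mu_k(K_k-\hat K_k)f_{k+1}\Big|\le Cah\sum_{k\in I}\sqrt{\mathcal D_k}\le Ca\sqrt{\mathcal D}. \tag{11}$$

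It remains to show that $a^2\mathcal D\to0$.

Put $e_k=E\{W(Y_k)\}-W(y_0)$. The kernel $K=K_k$ is reversible for $\rho=e^{-\theta_kW}$. If $v=\mu_k/\rho$, then $Kv=\mu_{k+1}/\rho$. Using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, and then the triangle inequality, we find

$$\begin{aligned}H_{k+1}-H_k-\theta_k(e_{k+1}-e_k)&=\iint\rho(dx)K(x,dy)\,v(x)\log\frac{v(x)}{Kv(y)}\\&\ge\iint\rho(dy)K(y,dx)\big(\sqrt{v(x)}-\sqrt{Kv(y)}\big)^2\\&\ge\frac14\iint\rho(dx)K^2(x,dx')\big(\sqrt{v(x)}-\sqrt{v(x')}\big)^2\ge c\,\mathcal D_k.\end{aligned} \tag{12}$$

The last step uses $K^2\ge cK$ off the diagonal. To verify this, realize a displacement $z$ along one coordinate by two moves along that coordinate, the first within distance 1 of $z/2$. These moves have total density at least $c\exp(-z^2/4-C|z|)\ge c'\exp(-z^2/2)$.

The conditional mean of each step is $O(a)$, so $E|Y_k-y_0|\le C(\sqrt N+aN)\le Ca^{-3}$. The maximum entropy bound for a given first moment yields $H_t-H_s\le C\log(1/a)$. Also $|e_k|\le C(1+ha^{-3})\le C/a$, and (10) gives $|e_{k+1}-e_k|\le Ca\sqrt{\mathcal D_k}$.

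Given $\gamma>0$, write $\theta$ as a Lipschitz function plus a function bounded by $\gamma$. Sum (12) over $k$, using summation by parts for the Lipschitz part. This yields

$$c\,\mathcal D\le C_\gamma/a+C\gamma a\sqrt{N\mathcal D},\qquad\text{hence}\qquad c\,a^2\mathcal D\le C_\gamma a+C\gamma\,a\sqrt{\mathcal D}.$$

Therefore $\limsup a\sqrt{\mathcal D}\le C\gamma$, uniformly in $I$ and $y_0$. Let $\gamma\to0$ and use (11). □

**Proof of Theorem 2.1.** Choose $\alpha'>1/3$ strictly below the assumed Hölder exponent. The mollifications satisfy $[U_j]_{\alpha'}\le[U]_{\alpha'}$ and $[U_j-U]_{\alpha'}\to0$. Let $x_j(\cdot)$ be the Langevin diffusion for $U_j$.

Fix times $t_1<\dots<t_q$ and bounded Lipschitz functions $\phi_1,\dots,\phi_q$. The expectation of $\prod_l\phi_l(x^\epsilon(t_l))$ is obtained by alternately multiplying by $\phi_l(h\,\cdot)$ and applying operators $K_I$. Let $\Phi_\epsilon(U)$ be the same expression with $\hat K_I$ in place of $K_I$.

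For the heat-bath method, the two expressions are equal. For the Metropolis method, they differ by $o(1)$: replace the operators one at a time, starting from the right, and use (7) and Lemma 3.6. The same holds for each $U_j$. By Ref. 2 and (9),

$$\lim_{\epsilon\to0}\Phi_\epsilon(U_j)=E\prod_l\phi_l(x_j(t_l)),\qquad|\Phi_\epsilon(U)-\Phi_\epsilon(U_j)|\le C[U-U_j]_{\alpha'}.$$

Thus the expectations for $x^\epsilon$ as $\epsilon\to0$, and for $x_j$ as $j\to\infty$, converge to a common limit.

Next apply (7), and Lemma 3.6 in the Metropolis case, to $f(y)=1\wedge|hy-x|$. Uniformly in $s<t$ and $x$,

$$E\{1\wedge|x^\epsilon(t)-x^\epsilon(s)|\mid x^\epsilon(s)=x\}\le C\sqrt{t-s}+o(1).$$

Applying this to $U_j$ and letting $\epsilon\to0$ gives the bound $C\sqrt{t-s}$ for $x_j$, with $C$ independent of $j$. The largest jump of $x^\epsilon$ tends to zero in probability. By the Markov property and Theorem 3.1, both families are tight with continuous limits. The common limits of the expectations above identify a single limit law. □

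## 4. Proof of Theorem 2.2

We compute the ratchet current by the perturbed test function method (Ref. 16). We then combine fast oscillations with the Baire theorem, a device familiar from convex integration (Ref. 17). We need the following case of the standard diffusion approximation theorem.

**Theorem 4.1.** See Ref. 18, Chapter 7, Theorem 4.1. Let $F$ be bounded and Lipschitz, and let $\theta$ be Lipschitz. Let $\{\tilde X_k^\epsilon\}$ be adapted sequences with $\tilde X_0^\epsilon\to X_0$ in distribution. Suppose that their increments have conditional mean $\epsilon\theta(k\epsilon)F(\tilde X_k^\epsilon)+o(\epsilon)$, conditional covariance $\epsilon\kappa\,\mathrm{Id}+o(\epsilon)$, and conditional fourth moment $O(\epsilon^2)$, with uniform deterministic error bounds. Then $\tilde X^\epsilon_{\lfloor\cdot/\epsilon\rfloor}\to\Lambda(F,\theta)$ weakly.

Our ratchet is

$$V(y)=\sin\lambda y+\tfrac12\sin2\lambda y,\qquad y\in\mathbb R.$$

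Write $\delta\phi(y)=\phi(y+Z)-\phi(y)$ and $Y(y)=y$. A sign $\sigma=\pm1$ records the parity of the step. For parameters $s,\tau,b\in[-1,1]$, define

$$M\phi(y,\sigma)=\phi(y,-\sigma)+d^{-1}E\big\{g\big((1+\sigma b)(s\,\delta V(y)+\tau Z)\big)\,\delta\phi(y,-\sigma)\big\}.$$

Here $s$ is the height of the ratchet, $\tau$ is a tilt, and $b$ is the relative oscillation of the inverse temperature.

**Lemma 4.1.** For either method, $\lambda>0$ can be fixed so that the following holds. There are a constant $c_*>0$ and a function $\chi(y,\sigma;s,\tau,b)$ such that, uniformly,

$$(M-1)(Y+\chi)=c_*b^2s|s|^{p-1}-\kappa\tau/2+O(|s|^{p+1}+|s\tau|+\tau^2). \tag{13}$$

The function $\chi$ is continuous and periodic in $y$, is uniformly Lipschitz in $(s,\tau,b)$, and vanishes when $s=\tau=0$.

**Proof.** First take $\tau=0$ and $s\ge0$. Expand $g(u)=g(0)+\sum_{j=1}^pg_j(u)+O(|u|^{p+1})$, where

$$g_1=-u^+,\quad g_2=(u^+)^2/2\quad\text{(Metropolis)};\qquad g_1=-u/4,\quad g_2=0,\quad g_3=u^3/48\quad\text{(heat-bath)}.$$

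In this proof, let $P\phi=\phi+\kappa E\{\delta\phi\}$ and $C_j\phi=d^{-1}E\{g_j(\delta V)\delta\phi\}$. Then $M=\sum_{j=0}^ps^jM_j+O(s^{p+1})$ on $Y$ and on bounded functions, with

$$M_0\phi(\cdot,\sigma)=P\phi(\cdot,-\sigma),\qquad M_j\phi(\cdot,\sigma)=(1+\sigma b)^jC_j\phi(\cdot,-\sigma).$$

Let $\langle\cdot\rangle$ denote the average over a period and over $\sigma$. On the circle, $P$ satisfies Doeblin's condition. Hence $1+P$ is invertible on continuous periodic functions, and $1-P$ is invertible on those of mean zero. Since

$$(1-M_0)(\phi+\sigma\psi)=(1-P)\phi+\sigma(1+P)\psi,$$

the operator $1-M_0$ is also invertible on continuous periodic functions of mean zero. Starting from $\chi_0=Y$, define

$$v_j=\Big\langle\sum_{i=1}^jM_i\chi_{j-i}\Big\rangle,\qquad\chi_j=(1-M_0)^{-1}\Big(\sum_{i=1}^jM_i\chi_{j-i}-v_j\Big).$$

The function $\chi=\sum_{j=1}^ps^j\chi_j$ satisfies $(M-1)(Y+\chi)=\sum_{j=1}^ps^jv_j+O(s^{p+1})$.

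We now compute the $v_j$. The involution $(y,Z)\mapsto(y+Z,-Z)$ preserves $\langle E\{\cdot\}\rangle$ and reverses every increment. The odd part of $g_1/d$ is $-\kappa u/2$. Therefore $m=C_1Y$ has mean $v_1=0$, and for periodic $\phi$,

$$\langle C_1\phi\rangle=-(\kappa/2)\langle E\{\delta V\delta\phi\}\rangle=-\langle V(1-P)\phi\rangle. \tag{14}$$

Put $\phi_0=(1-P)^{-1}m$, $\phi_1=(1+P)^{-1}m$, and $H=(1-P)(1+P)^{-1}$. Then $\chi_1=\phi_0+\sigma b\phi_1$, and

$$M_1\chi_1=C_1(\phi_0-b^2\phi_1)+\sigma b\,C_1(\phi_0-\phi_1). \tag{15}$$

Write $V=\bar V-\delta V/2$, where $\bar V=(V(y)+V(y+Z))/2$ is invariant under the involution and $\bar V\delta V=\delta(V^2)/2$. For the Metropolis method, this gives

$$\langle Vm\rangle=(\kappa/4)\langle E\{Z\,\delta V|\delta V|\}\rangle=\langle C_2Y\rangle.$$

For the heat-bath method, it gives $\langle Vm\rangle=0=\langle C_2Y\rangle$. In both cases, (14) and (15) yield

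$$v_2=(1+b^2)\langle C_2Y\rangle-\langle Vm\rangle+b^2\langle m\,HV\rangle=b^2\big[\langle C_2Y\rangle+\langle m\,HV\rangle\big]. \tag{16}$$

The part $-(\kappa/2)E\{Z\delta V\}$ of $m$ is a sum of cosines, so it is orthogonal to $HV$, which is a sum of sines.

*Metropolis method.* The remaining part of $m$ is $-(\kappa/2)E\{Z|\delta V|\}$, so (16) changes sign with $V$. As $\lambda\to0$, we have $m=O(\lambda)$ and $HV=O(\lambda^2)$. Thus $v_2=c_*b^2$, where

$$c_*=(\kappa/4)E|Z|^3\,\langle V'|V'|\rangle+O(\lambda^3).$$

On $[-\pi,\pi]$, the function $\cos y+\cos2y$ is positive exactly when $|y|<\pi/3$. Integration gives

$$\langle V'|V'|\rangle=\Big(\frac{9\sqrt3}{8\pi}-\frac13\Big)\lambda^2>0.$$

Hence $c_*>0$ for small $\lambda$.

*Heat-bath method.* Here (16) gives $v_2=0$. From (14) and (15),

$$v_3=(1+3b^2)\langle C_3Y\rangle-\langle VC_1(\phi_0-b^2\phi_1)\rangle+b^2\langle HV\cdot C_1(\phi_0-\phi_1)\rangle.$$

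The involution also gives

$$\langle VC_1\phi\rangle=-\tfrac12\langle V^2(1-P)\phi\rangle,\qquad\langle C_3Y\rangle=(\kappa/24)\langle E\{Z(\delta V)^3\}\rangle=-\tfrac12\langle V^2m\rangle.$$

The terms without $b$ therefore cancel, and $v_3=c_*b^2$, where

$$c_*=3\langle C_3Y\rangle-\tfrac12\langle V^2Hm\rangle+\langle HV\cdot C_1(\phi_0-\phi_1)\rangle.$$

This is cubic in $V$. At frequency $n\lambda$, the operator $1-P$ has eigenvalue $\kappa(1-e^{-n^2\lambda^2/2})$. As $\lambda\to0$, it follows that $\phi_0'=V+O(\lambda^2)$ and

$$\langle C_3Y\rangle=(\kappa/8)\langle V'^3\rangle+O(\lambda^4),\qquad Hm=(\kappa^2/8)V'''+O(\lambda^4),$$

$$HV=-(\kappa/4)V''+O(\lambda^3),\qquad C_1(\phi_0-\phi_1)=-(\kappa/2)VV'+O(\lambda^2).$$

Since $\langle V^2V'''\rangle=-2\langle VV'V''\rangle=\langle V'^3\rangle=3\lambda^3/4$, we obtain

$$c_*=\tfrac3{32}\kappa(3-\kappa)\lambda^3+O(\lambda^4),$$

which is positive for small $\lambda$.

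For either method, fix $\lambda$ with $c_*>0$. For $s<0$, apply the construction to $-V$ and $|s|$. This proves (13) when $\tau=0$.

Finally, we restore the tilt. Since $(g-g_1)'(u)=O(|u|)$, the tilt changes $MY$ by $\psi+O(|s\tau|+\tau^2)$, where

$$\psi=d^{-1}(1+\sigma b)E\big\{Z\,[g_1(s\delta V+\tau Z)-g_1(s\delta V)]\big\}.$$

The function $\psi$ is $O(|\tau|)$ and is Lipschitz in the parameters. The involution gives $\langle\psi\rangle=-\kappa\tau/2$. Add $(1-M_0)^{-1}(\psi+\kappa\tau/2)$ to $\chi$. On bounded functions, the tilt changes $M$ by $O(|\tau|)$, and $M-M_0=O(|s|+|\tau|)$. All further errors are therefore $O(|s\tau|+\tau^2)$, and (13) follows. □

**Lemma 4.2.** Let $U_0$ satisfy (A), let $\theta_0$ be positive and Lipschitz, and let $F$ be bounded and Lipschitz. Choose $b_0>0$ so that $b(t)=b_0\theta_0(t)^{(1-p)/2}<1$ on $[0,1]$, and set

$$\theta^\epsilon(t)=\theta_0(t)\,[1+b(t)\cos(\pi t/\epsilon)].$$

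There are functions $\tilde U^\epsilon\to0$ in $\mathcal E_p$ such that the interpolated chain with step variance $\epsilon$, energy $U_0+\tilde U^\epsilon$, and inverse temperature $\theta^\epsilon$ converges weakly to $\Lambda(F,\theta_0)$.

**Proof.** Put $h=\sqrt\epsilon$ and $a=h^{1/p}$. Define bounded uniformly continuous functions $A_i$ by

$$c_*b_0^2A_i|A_i|^{p-1}=F_i+\kappa U_{0,x_i}/2,\qquad i=1,\dots,d.$$

Their mollifications $A_i^\epsilon$ at scale $a^{1/2}$ converge uniformly to $A_i$ and have Lipschitz constants $O(a^{-1/2})$. Set

$$\tilde U^\epsilon(x)=a\sum_{i=1}^dA_i^\epsilon(x)V(x_i/h).$$

This function is $O(a)$, with Lipschitz constant $O(a/h)$. Hence $[\tilde U^\epsilon]_\alpha=O(ah^{-\alpha})\to0$ for every $\alpha<1/p$.

At step $k$ and state $x$, put

$$\sigma=(-1)^k,\qquad b=b(k\epsilon),\qquad s_i=a\theta_0(k\epsilon)A_i^\epsilon(x),\qquad\tau_i=h\theta_0(k\epsilon)U_{0,x_i}(x).$$

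For a proposed move $hZ$ in coordinate $i$, the argument of $g$ is

$$(1+\sigma b)\big(s_i\,\delta V(x_i/h)+\tau_iZ\big)+O\big(ha^{1/2}(1+Z^2)\big).$$

In any one step, the parameters $s_i,\tau_i,b$ change by $O(ha^{1/2}(1+|Z|))$. Define

$$\tilde X_{k,i}^\epsilon=X_{k,i}^\epsilon+h\,\chi(X_{k,i}^\epsilon/h,\sigma;s_i,\tau_i,b),$$

with the parameters evaluated at $(k,X_k^\epsilon)$. By (13) and the Lipschitz properties of $g$ and $\chi$, the conditional mean increment of this coordinate is

$$h\big[c_*b^2s_i|s_i|^{p-1}-\kappa\tau_i/2+O(ha^{1/2})\big]=\epsilon\,\theta_0(k\epsilon)F_i(X_k^\epsilon)+o(\epsilon),$$

uniformly. Moreover, $\chi=O(a)$, and the acceptance probability is $g(0)+O(a(1+Z^2))$. So the conditional covariance is $\epsilon\kappa\,\mathrm{Id}+o(\epsilon)$, and the conditional fourth moment is $O(\epsilon^2)$. Since $\tilde X_k^\epsilon-X_k^\epsilon=O(ha)$, Theorem 4.1 gives the result. □

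**Proof of Theorem 2.2.** Let $\varrho$ be the Prohorov metric for laws on $D^d[0,1]$. Let $\Pi_\epsilon(\tilde U,\theta)$ be the law of $x^\epsilon(\cdot)$ with energy $U_*+\tilde U$. For fixed $\epsilon$, this law is continuous in $(\tilde U,\theta)$ in total variation, because there are finitely many steps and $g$ is Lipschitz. By Girsanov's theorem, $\Lambda(F,\theta)$ is continuous under uniform convergence of $\theta$ and bounded pointwise convergence of $F$. Thus the sets

$$\mathcal O(F,j)=\bigcup_{0<\epsilon<1/j}\big\{(\tilde U,\theta):\varrho\big(\Pi_\epsilon(\tilde U,\theta),\Lambda(F,\theta)\big)<1/j\big\}$$

are open.

They are also dense. By mollification, any nonempty open set contains a pair $(\tilde U_0,\theta_0)$ such that $U_0=U_*+\tilde U_0$ satisfies (A) and $\theta_0$ is Lipschitz. Apply Lemma 4.2 to this pair. If $b_0$ is small, then $\theta^\epsilon$ is uniformly close to $\theta_0$ for all $\epsilon$, and

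$$\varrho\big(\Lambda(F,\theta^\epsilon),\Lambda(F,\theta_0)\big)<1/(2j).$$

For small $\epsilon$, the pair $(\tilde U_0+\tilde U^\epsilon,\theta^\epsilon)$ then lies both in the given open set and in $\mathcal O(F,j)$.

Choose a countable set of forces that is uniformly dense among the smooth compactly supported ones. Intersect the sets $\mathcal O(F,j)$ over these forces and over $j\ge1$. Since $\mathcal E_p\times\mathcal T$ is completely metrizable, the intersection is a dense $G_\delta$ set.

For a pair in this set, each of the chosen laws $\Lambda(F,\theta)$ is a limit point of $\Pi_\epsilon$ as $\epsilon\to0$. The set of limit points is closed, and every bounded Lipschitz force is a bounded pointwise limit of the chosen ones. Hence every $\Lambda(F,\theta)$ is a limit point. Constant forces of arbitrarily large size show that the limit points do not form a tight family, so $x^\epsilon(\cdot)$ is not tight. □

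## References

1. ŁATUSZYŃSKI, K., and ROBERTS, G. O., *CLTs and Asymptotic Variance of Time-Sampled Markov Chains*, Methodology and Computing in Applied Probability, Vol. 15, pp. 237–247, 2013.
2. GELFAND, S. B., and MITTER, S. K., *Weak Convergence of Markov Chain Sampling Methods and Annealing Algorithms to Diffusions*, Journal of Optimization Theory and Applications, Vol. 68, pp. 483–498, 1991.
3. FATHI, M., and STOLTZ, G., *Improving Dynamical Properties of Metropolized Discretizations of Overdamped Langevin Dynamics*, arXiv:1505.04905, 2015.
4. CHOI, M. C. H., *Universality of the Langevin Diffusion as Scaling Limit of a Family of Metropolis–Hastings Processes I: Fixed Dimension*, arXiv:1907.10318, 2019.
5. DURMUS, A., LE CORFF, S., MOULINES, E., and ROBERTS, G. O., *Optimal Scaling of the Random Walk Metropolis Algorithm under $L^p$ Mean Differentiability*, Journal of Applied Probability, Vol. 54, pp. 1233–1260, 2017.
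6. VOGRINC, J., and KENDALL, W. S., *Counterexamples for Optimal Scaling of Metropolis–Hastings Chains with Rough Target Densities*, arXiv:1910.09485, 2019.
7. PLECHÁČ, P., and SIMPSON, G., *Sampling from Rough Energy Landscapes*, arXiv:1903.09998, 2019.
8. FLANDOLI, F., ISSOGLIO, E., and RUSSO, F., *Multidimensional Stochastic Differential Equations with Distributional Drift*, Transactions of the American Mathematical Society, Vol. 369, pp. 1665–1688, 2017.
9. DELARUE, F., and DIEL, R., *Rough Paths and 1d SDE with a Time Dependent Distributional Drift: Application to Polymers*, Probability Theory and Related Fields, Vol. 165, pp. 1–63, 2016.
10. CANNIZZARO, G., and CHOUK, K., *Multidimensional SDEs with Singular Drift and Universal Construction of the Polymer Measure with White Noise Potential*, Annals of Probability, Vol. 46, pp. 1710–1763, 2018.
11. KREMP, H., and PERKOWSKI, N., *Rough Weak Solutions for Singular Lévy SDEs*, arXiv:2309.15460, 2023.
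12. REIMANN, P., BARTUSSEK, R., HÄUSSLER, R., and HÄNGGI, P., *Brownian Motors Driven by Temperature Oscillations*, Physics Letters A, Vol. 215, pp. 26–31, 1996.
13. LYONS, T. J., *Differential Equations Driven by Rough Signals*, Revista Matemática Iberoamericana, Vol. 14, pp. 215–310, 1998.
14. GUO, M. Z., PAPANICOLAOU, G. C., and VARADHAN, S. R. S., *Nonlinear Diffusion Limit for a System with Nearest Neighbor Interactions*, Communications in Mathematical Physics, Vol. 118, pp. 31–59, 1988.
15. ALDOUS, D., *Stopping Times and Tightness*, Annals of Probability, Vol. 6, pp. 335–340, 1978.
16. KUSHNER, H. J., *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, Cambridge, Massachusetts, 1984.
17. DE LELLIS, C., and SZÉKELYHIDI, L., *The Euler Equations as a Differential Inclusion*, Annals of Mathematics, Vol. 170, pp. 1417–1436, 2009.
18. ETHIER, S. N., and KURTZ, T. G., *Markov Processes: Characterization and Convergence*, Wiley, New York, New York, 1986.
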